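# Short sum-of-squares certificates for the clique number of a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A question of Saks asks whether a prover can convince a polynomial time verifier that the random graph $G(n,1/2)$ hides no clique of size $k$, when $k=o(\sqrt n)$. We answer it in the negative for the sum-of-squares proof system. We first show that for every fixed $d$, the degree $2d$ sum-of-squares relaxation of the clique number of $G(n,1/2)$ almost surely has value $\Theta(\sqrt n)$. To our knowledge this was known only in degrees two and four. We then deduce that if $k=o(\sqrt n)$, then almost surely no sum-of-squares certificate with polynomially many monomials bounds the clique number by $k$, whatever its degree and coefficients. The proof is based on counting subgraphs of bounded treewidth.

## 1 Introduction

Let $w(G)$ denote the size of a largest clique in a graph $G$. Almost surely, that is, with probability tending to 1, the random graph $G=G(n,1/2)$ has $w(G)=(2+o(1))\log_2 n$. The upper bounds that we know how to verify efficiently are far larger.

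Alon, Krivelevich and Sudakov [1] showed that, for every fixed $c>0$, a hidden clique of size $c\sqrt n$ can be found in polynomial time, with an exponent that grows as $c$ decreases. They also recorded a question of Saks. If no clique was hidden, can a prover of unlimited power convince a deterministic polynomial time verifier of this? They noted that no such protocol is known for cliques of size $o(\sqrt n)$.

A negative answer for all verifiers would imply NP $\ne$ coNP, so it is natural to fix a proof system. Write $x_I=\prod_{i\in I}x_i$, and multiply polynomials using the rule $x_i^2=x_i$. A *sum-of-squares certificate* for $w(G)\le k$ is a list of real polynomials $f_1,f_2,\ldots$ such that
$$k-\sum_i x_i-\sum_j f_j^2$$
is a linear combination of monomials $x_I$ for which $I$ is not a clique of $G$. Its *degree* is $2\max_j\deg f_j$. Its *size* is the number of distinct monomials occurring in the $f_j$. The least $k$ that can be certified in degree $2d$ is the value of the degree $2d$ relaxation.

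In degree two this value is the Lovász number, which is almost surely $\Theta(\sqrt n)$ by a result of Juhász [10]. Feige and Krauthgamer [7] proved that a fixed number $r$ of rounds of the Lovász–Schrijver semidefinite hierarchy gives $\Theta(\sqrt{n/2^r})$. Sums of squares are at least as strong [12]. Hence, for every fixed $c>0$, the bound $w(G)\le c\sqrt n$ almost surely has a certificate of bounded degree and polynomial size.

Lower bounds for sums of squares have been harder to obtain. Following [15], [6] and [8], Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [3] proved that the value in degree $2d$ is at least $\sqrt n/2^{O(\sqrt{d\log n})}$. Recently Xu, Fu, Qiao and Tao [17] obtained $\Omega(\sqrt n)$ in degree four. These results leave open the possibility that some fixed degree certifies $w(G)=o(\sqrt n)$. Here we rule this out.

**Theorem 1.1** *For every fixed $d$ there is $c>0$ such that for $G=G(n,1/2)$ there is almost surely a linear functional $\tilde E$ on the polynomials of degree at most $2d$ with the following properties:*

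*(i) $\tilde E1=1$, and $\tilde Ex_I=0$ whenever $I$ is not a clique;*

*(ii) $\tilde Ef^2\ge0$ whenever $\deg f\le d$;*

*(iii) $\tilde E\sum_i x_i=(1+o(1))c\sqrt n$.*

*In particular, the degree $2d$ relaxation almost surely has value $\Theta(\sqrt n)$.*

A prover may also use high degree and select a few useful monomials after seeing the graph. This does not help.

**Theorem 1.2** *For every fixed $C$ there is $c>0$ such that almost surely every sum-of-squares certificate for $w(G(n,1/2))\le c\sqrt n$ has size greater than $n^C$.*

Thus sum-of-squares certificates of polynomial size almost surely exist when $k=\Omega(\sqrt n)$, and almost surely do not exist when $k=o(\sqrt n)$.

Our starting point is the pseudo-calibration of [3], which defines $\tilde E$ by a sum over all small graphs. When $k$ is of order $\sqrt n$ there are too many such graphs for the sum to be controlled. We keep only those of bounded treewidth. Their number is exponential, and the restriction factorizes across minimum vertex separators. The remaining errors are polynomially small, and we absorb them by repeatedly reflecting graphs in their separators. The use of minimum separators comes from [3], and the restriction to graphs with a root in every component from [9]. Reflection arguments are familiar in the theory of graph homomorphisms [5], [14]. To pass to eigenvalues we approximate a positive semidefinite matrix function by squares of low degree. Such approximations were introduced by Lee, Raghavendra and Steurer [13] to bound the size of semidefinite programs; see [11] for recent work on that subject.

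## 2 The main result

Throughout, $d\ge2$ is fixed, $n$ is sufficiently large, and logarithms are natural. There are at most $K^v$ unlabeled graphs with $v$ vertices and treewidth at most $h$, where $K=K(h)$ (see, e.g., [2]). Each has at most $hv$ edges. Our graphs will have bounded treewidth and at most $\gamma\log n$ vertices. We often use the fact that any factor of the form $O(1)^{\gamma\log n}$ is at most $n^\epsilon$ once $\gamma$ is small enough.

### 2.1 The basic construction

A *rooted graph* is a graph with a set of at most $2d$ *roots*, in which only roots may be isolated. A *root edge* joins two roots. A *weight* is a function $\omega$ from isomorphism classes of rooted graphs to $[0,2]$ that is unchanged when root edges are added or deleted. For a set $H$ of pairs from $[n]$ and $I\subset[n]$, let $(H,I)$ be the graph on $V(H)\cup I$ with edges $H$ and roots $I$.

We work with $G(n,q)$ for all $1/4\le q\le1/2$. Put $\theta=\sqrt{(1-q)/q}$. Let $\chi_e=\theta$ if $e$ is an edge and $\chi_e=-1/\theta$ otherwise. The products $\chi_H=\prod_{e\in H}\chi_e$ form an orthonormal basis. Let $p=c/\sqrt n$, where $0<c\le1$, and for $|I|\le2d$ define
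$$\Lambda_I=\sum_H\omega(H,I)\,p^{|V(H)\cup I|}\,\theta^{|H|}\chi_H .$$
The root edges contribute the factor $\prod_{e\subset I}(1+\theta\chi_e)$. Hence $\Lambda_I$ vanishes unless $I$ is a clique. For a function $F$ of the graph put $L_\omega(Fx_I)=E[F\Lambda_I]$, and extend $L_\omega$ linearly.

We apply $L_\omega$ to squares of expressions
$$f=\sum_{H,\ |I|\le d}f(H,I)\chi_Hx_I .$$
Call $f$ *reduced* if $f(H,I)=0$ whenever $H$ has an edge inside $I$. Let $\|f\|$ be the Euclidean norm of the coefficients, and let $f_{=j}$ be the part of $f$ with $|H|=j$. The *edge degree* of $f$ is the largest $j$ with $f_{=j}\neq0$. Put $\eta=1/(60d\log n)$.

**Proposition 2.1** *There is $h=h(d)$ such that for every sufficiently small $\gamma>0$ there are $c>0$ and, for each large $n$, a weight $\omega$ satisfying:*

*(i) Every graph in the support of $\omega$ has treewidth at most $h$, at most $\gamma\log n$ vertices, and a root in each component. The empty graph and a single root have weight $1+o(1)$.*

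*(ii) For every $q\in[1/4,1/2]$ and every reduced $f$ with $\|f_{=j}\|\le n^de^{-\eta j}$ for all $j$, we have $L_\omega(f^2)\ge-n^{-7d}$.*

### 2.2 From squares to eigenvalues

Before proving the proposition, we deduce Theorem 1.1 from it. We need the following lemma, in which $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.2** *Let $A$ be a bounded random positive semidefinite matrix, and let $E'$ be a conditional expectation. Put $C=E'\sqrt A$ and $A'=E'A-C^2$. Then $A'\succeq0$ and $E\|A'\|_F^2\le\frac12E\|A\|_F^2$.*

**Proof.** Put $Y=E'A$, $X=\sqrt A-\sqrt Y$ and $S=\sqrt A+\sqrt Y$. Then $S\succeq\pm X$ and $A-Y=(XS+SX)/2$. In an eigenbasis of $X$, the diagonal entries of $A-Y$ are $X_{ii}S_{ii}$, and $S_{ii}\ge|X_{ii}|$. Thus $\operatorname{tr}X^4\le\|A-Y\|_F^2$, a special case of an inequality in [4].

Now $A'=E'(\sqrt A-C)^2\succeq0$ and $E'X^2=A'+(C-\sqrt Y)^2\succeq A'$. By convexity, $E\|A'\|_F^2\le E\|A-Y\|_F^2$. Also $A'\preceq Y$, so $E\|A'\|_F^2\le E\|Y\|_F^2$. The two right-hand sides add up to $E\|A\|_F^2$. $\Box$

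**Proof of Theorem 1.1.** Take $\gamma$ small and $\omega$ as in Proposition 2.1. A rooted graph with $v$ vertices has $O(n^{v-|I|})$ copies with root set $I$, and $np^2\le1$. Therefore
$$E\Lambda_I^2\le n^{1/100}p^{2|I|}. \tag{1}$$

Let $r\le n^d$ be the number of subsets of $[n]$ of size at most $d$. Let $M$ be the $r$ by $r$ matrix $(\Lambda_{I\cup J})$. Put $m=\lceil30d\log n\rceil$, $\theta_i=3^{i/(2m)}$ and $q_i=1/(1+\theta_i^2)$, so that $q_0=1/2$ and $q_m=1/4$. Delete edges independently to obtain graphs $G=G_0\supset G_1\supset\cdots\supset G_m$, with $G_i$ distributed as $G(n,q_i)$. Let $M_i$ be the matrix $M$ of $G_i$ at density $q_i$.

The variables $\chi_e$ at levels $i-1$ and $i$ have correlation $\theta_{i-1}/\theta_i\le e^{-\eta}$. Conditioning on either level therefore multiplies the coefficient of $\chi_H$ by $(\theta_{i-1}/\theta_i)^{|H|}$. In particular $E[M_i\mid G_{i-1}]=M_{i-1}$.

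Let $A_0$ be the projection on an eigenvector of the least eigenvalue of $M_0$ if this eigenvalue is negative, and let $A_0=0$ otherwise. Define
$$C_i=E[\sqrt{A_{i-1}}\mid G_i],\qquad A_i=E[A_{i-1}\mid G_i]-C_i^2 .$$
The eigenvalues of each $A_i$ lie in $[0,1]$, and
$$E\operatorname{tr}(A_0M_0)=\sum_{i=1}^mE\operatorname{tr}(C_i^2M_i)+E\operatorname{tr}(A_mM_m).$$
By Lemma 2.2 and (1), the last term is at most $2^{-m/2}rn$ in absolute value.

Each of the other terms is a sum of $r$ values $L_\omega(f^2)$ at density $q_i$, where the coefficients of the $x_I$ in $f$ form a row of $C_i$. Such an $f$ satisfies $\|f_{=j}\|\le\sqrt r\,e^{-\eta j}$. In the coefficient of $x_I$ we may set all pairs inside $I$ to be edges. This does not change $L_\omega(f^2)$, makes $f$ reduced, and costs a constant factor in the last estimate. Proposition 2.1 now gives $E\operatorname{tr}(A_0M_0)\ge-n^{-5d}$. By Markov's inequality, almost surely all eigenvalues of $M_0$ are at least $-n^{-4d}$.

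To remove this error, let $\mathcal D$ be any family of at most $r$ sets that is closed under taking subsets. Let $\nu_{\mathcal D}(x_I)$ be the number of its members containing $I$. The matrix $(\nu_{\mathcal D}(x_{I\cup J}))_{I,J\in\mathcal D}$ equals $ZZ^t$, where $Z$ is the inclusion matrix. The entries of $Z^{-1}$ are $0,\pm1$, so the eigenvalues of $ZZ^t$ are at least $r^{-2}$.

Take $\mathcal D$ to be the family of cliques of size at most $d$. The rows of $M_0$ indexed by other sets vanish. Hence the functional $x_I\mapsto\Lambda_I+n^{-2d}\nu_{\mathcal D}(x_I)$ is nonnegative on squares. Its value at 1 is $1+o(1)$, since the only graph without roots in the support of $\omega$ is the empty one. Let $\tilde E$ be its normalization.

The sum $\sum_i\Lambda_{\{i\}}$ has mean $(1+o(1))np$. For $H\ne\emptyset$, its coefficient of $\chi_H$ is at most $2|V(H)|p^{|V(H)|}$. Its variance is thus at most $n^{1/100}$, and (iii) follows. $\Box$

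We record one more property for subsection 2.3. At $q=1/2$, the polynomial $\Lambda_I$ has degree at most $h\gamma\log n$. By (1) and the hypercontractive inequality [16], its $L^{100d}$ norm is at most $n^{1/50}p^{|I|}$ if $\gamma$ is small. A union bound shows that almost surely
$$|\tilde Ex_I|\le n^{1/8}p^{|I|}\qquad\text{for all }|I|\le2d. \tag{2}$$

### 2.3 Removing the restriction on the degree

**Proof of Theorem 1.2.** We may assume that $C$ is a positive integer. Put $b=3C+3$ and $d=41b$. Suppose that $G$ has a functional $\tilde E$ satisfying Theorem 1.1 and (2), and consider a certificate for $w(G)\le k$ of size at most $n^C$.

From each of its monomials of degree at least $b$, choose a set of $b$ indices. The resulting family $\mathcal B$ satisfies $\sum_{B\in\mathcal B}n^{-|B|/3}\le1/n$. As long as some set $K$ lies in more than $n^{(i-|K|)/3}$ members of some size $i>|K|$, replace those members by $K$. The sum does not increase, so $K$ is never empty, and the process terminates.

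At the end, for each fixed $j$, only $O(n^{j/3})$ sets of size $j$ are unions of members of $\mathcal B$. Indeed, build such a union one member at a time. A member that adds $j'$ new vertices can be chosen in $O(n^{j'/3})$ ways.

Take the multilinear expansion of the indicator that a set contains no member of $\mathcal B$, and let $P$ be its truncation to degree $40b$. Its constant term is 1, its coefficients are bounded, and its monomials are indexed by unions of members of $\mathcal B$. By (2),
$$\tilde EP^2=1+O(n^{1/8-1/6}),\qquad \tilde E\Big(P^2\sum_ix_i\Big)=(1+o(1))np .$$

Suppose that $|I|\le2b$ and $I$ contains a member of $\mathcal B$. Then $P^2x_I$ vanishes on all sets of size at most $40b$, so all its monomials have larger degree. They have the form $x_{I\cup W}$, where $W$ is a union of members of $\mathcal B$ and $|W|>38b$. Hence $|\tilde E(P^2x_I)|\le n^{-6b}$.

Call a clique *admissible* if it contains no member of $\mathcal B$. Let $\mathcal D$ be the family of admissible cliques of size at most $b$. Define
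$$E^*x_I=\tilde E(P^2x_I)+n^{-3b}\nu_{\mathcal D}(x_I)$$
for admissible $I$ with $|I|\le2b$, and $E^*x_I=0$ for all other $I$.

The matrix $(\tilde E(P^2x_{I\cup J}))_{I,J\in\mathcal D}$ is positive semidefinite. Erasing its inadmissible entries changes it by at most $n^{-5b}$ in norm, and the added term compensates for this. Every monomial of an $f_j$ is either indexed by $\mathcal D$, or $E^*$ vanishes on all its multiples. Thus $E^*f_j^2\ge0$ for all $j$. Applying $E^*$ to the certificate gives $k\ge(1-o(1))np$, as required. $\Box$

### 2.4 The choice of the weight

We now turn to Proposition 2.1. A *shape* $s$ is a graph with an independent set $I$ of at most $d$ roots and a sequence $T$ of $t$ distinct *terminals*, which may be roots. Again, only roots may be isolated. Isomorphisms of shapes preserve $I$ and the order of $T$. If $s$ and $s'$ have equally many terminals, let $ss'$ be the rooted graph obtained by identifying corresponding terminals and merging parallel edges. Its roots are those of $s$ and those of $s'$. Let $e(s,s')$ be the number of merged edges.

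A *separation* of $s$ is a pair $(A,B)$ of sets covering $V(s)$, with $I\subset A$, $T\subset B$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. By Menger's theorem, the least order $\ell(s)\le d$ is the maximum number of disjoint paths from $I$ to $T$. Call $s$ *linked* if $\ell(s)=t$. Call it *strict* if it is linked, has no edge inside $T$, and has no separation of order $t$ other than $(V(s),T)$.

If $(A,B)$ and $(A',B')$ have minimum order, then so do $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$. We call this *uncrossing*. It shows that one separation $(A,B)$ of minimum order has the smallest $A$ and the largest $B$. Let $\hat s$ be the shape on $A$ with terminals $\hat T=A\cap B$, whose edges are those of $s$ that lie inside $A$ but not inside $\hat T$. Then $\hat s$ is strict, and $\hat s=s$ if $s$ is strict.

For a shape with $v$ vertices and edge set $E$, define the vector $\Phi_sf$ by
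$$\Phi_sf(\Gamma,\mathbf u)=\frac{p^{v-t/2}\theta^{|E|}}{|\mathrm{Aut}\,s|}\sum_\phi f(\Gamma\sqcup\phi(E),\phi(I)).$$
Here $\Gamma$ is a set of pairs, $\mathbf u$ is a sequence of $t$ distinct vertices, and $\phi$ ranges over the injections $V(s)\to[n]$ with $\phi(T)=\mathbf u$. A term is zero if the union is not disjoint. Put
$$\lambda=1-\theta^{-2}\in[0,1),\qquad D=1400d^2\log^2n .$$
Let $\mathcal S(h,\tau)$ be the set of shapes with treewidth at most $h$ and at most $\tau$ vertices.

We use three lemmas, which are proved in the next two subsections.

**Lemma 2.3** *Let $\omega\le\mu$ be a weight supported on graphs with treewidth at most $h$ and at most $\tau\le\log n$ vertices. For reduced $f,f'$,*
$$L_\omega(ff')=\sum_t\frac1{t!}\sum_{s,s'}\Big(\lambda^{e(s,s')}\omega(ss')+\Delta(s,s')\Big)\langle\Phi_sf,\Phi_{s'}f'\rangle ,$$
*where $s,s'\in\mathcal S(h,\tau)$ have $t$ terminals and $|\Delta(s,s')|\le2tp\mu$.*

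**Lemma 2.4** *Given $h$ and a small $\epsilon>0$, the following holds for all sufficiently small $\gamma$ and all $\tau\le\gamma\log n$. Let $s\in\mathcal S(h,\tau)$ have $v$ vertices and $t$ terminals, and let $f$ be reduced, of edge degree at most $j$.*

*(i) $\|\Phi_sf\|\le n^{\epsilon(1+j/D)-t/5}c^{v-t}\|f\|$.*

*(ii) If $j\le D$ and $N=\max_{s'\in\mathcal S(h,\tau)}\|\Phi_{s'}f\|$, then*
$$\|\Phi_sf\|\le n^{\epsilon-(t-\ell(s))/5}\big(\|\Phi_{\hat s}f\|+n^{-1/5}N\big).$$
*In particular, some strict $s\in\mathcal S(h,\tau)$ has $\|\Phi_sf\|\ge N/(2n^\epsilon)$.*

**Lemma 2.5** *There are integers $g,\Psi_0\ge1$, depending only on $d$, with the following property. For all $h\ge1$ and $\tau\ge2d$ there are a family $\mathcal F$ of rooted graphs without root edges and a function $\Psi:\mathcal F\to[0,\Psi_0]$ such that:*

*(i) $ss\in\mathcal F$ for every strict $s\in\mathcal S(h,\tau)$.*

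*(ii) Each member of $\mathcal F$ has at most $g\tau$ vertices and a root in each component. Its treewidth is at most $h+g$, even after root edges are added.*

*(iii) Let $s,s'$ be linked shapes that are not two copies of the same strict shape. If deleting the root edges of $ss'$ gives $\alpha\in\mathcal F$, then $\hat s\hat s,\hat s'\hat s'\in\mathcal F$ and*
$$\Psi(\alpha)\ge1+\tfrac12\big(\Psi(\hat s\hat s)+\Psi(\hat s'\hat s')\big).$$

**Proof of Proposition 2.1.** Put $J=120d$, $\beta=1/(100\Psi_0)$ and $\epsilon=\beta/100$. For $0\le j\le J$ let
$$h_j=3d+jg,\qquad \tau_j=g^j\lfloor\gamma g^{-J}\log n\rfloor,\qquad \mathcal S_j=\mathcal S(h_j,\tau_j).$$
Take $h=h_J$, $\gamma$ small, and $c=\exp(-30dg^J/\gamma)$. We may assume that $\mathcal S_J$ has at most $n^\epsilon(\log n)^t$ members with $t$ terminals.

Let $\omega_0(\alpha)=1$ if $\alpha$ has at most $\tau_0$ vertices, has a root in each component, and has treewidth at most $3d$ after its roots are made into a clique. Otherwise let $\omega_0(\alpha)=0$. For $j\ge1$, apply Lemma 2.5 to $(h_{j-1},\tau_{j-1})$. Put $\omega_j(\alpha)=n^{-j/10-\beta\Psi(\alpha)}$ if $\alpha$, with its root edges deleted, belongs to $\mathcal F$, and put $\omega_j(\alpha)=0$ otherwise. The weight $\omega=\sum_{j=0}^J\omega_j$ satisfies (i).

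To prove (ii), suppose first that $f$ has edge degree at most $D$. Write $\Phi_s=\Phi_sf$ and $N_j=\max_{s\in\mathcal S_j}\|\Phi_s\|$. If $s$ and $s'$ are not both linked, then $2t-\ell(s)-\ell(s')\ge\max(1,2t-2d)$. By Lemma 2.4(ii), all such pairs together contribute at most $n^{6\epsilon-1/5}n^{-j/10}N_j^2$ to the expansion of $L_{\omega_j}(f^2)$. The same bound holds for the terms $\Delta$ of the linked pairs. Therefore
$$L_{\omega_j}(f^2)\ge\sum_{s,s'\text{ linked}}\frac{\lambda^{e(s,s')}}{t!}\,\omega_j(ss')\langle\Phi_s,\Phi_{s'}\rangle-n^{-j/10-1/6}N_j^2. \tag{3}$$
There are at most $n^{3\epsilon}$ terms in this sum.

Consider $j=0$. For a linked shape $s$, let $a(s)=1$ if it has at most $\tau_0$ vertices, each of its components meets $I\cup T$, and it has treewidth at most $3d$ after $I\cup T$ is made into a clique. Otherwise let $a(s)=0$. We claim that
$$\omega_0(ss')=a(s)a(s')$$
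for linked $s,s'$, provided $ss'$ has at most $\tau_0$ vertices.

The conditions on components agree, since every terminal is joined by a path to a root. Make the roots $I\cup I'$ of $ss'$ into a clique, and contract $t$ disjoint paths from $T$ to $I'$ in $s'$. This exhibits $s$, with a clique on $I\cup T$, as a minor. The same holds for $s'$. Conversely, tree decompositions for the two sides can be joined through the bag $I\cup I'\cup T$, which has at most $3d$ vertices. This proves the claim.

In any remaining pair, one of the shapes has more than $\tau_0/2$ vertices. By Lemma 2.4(i) and the choice of $c$, replacing $\omega_0(ss')$ by $a(s)a(s')$ in (3) costs at most $n^{-12d}\|f\|^2$.

After this replacement the sum is nonnegative. To see this, fix $\mathbf u$ and the part $\Gamma_0$ of $\Gamma$ that is not inside $\mathbf u$. For a set $F$ of pairs inside $\mathbf u$, put $z(F)=\sum_sa(s)\Phi_s(\Gamma_0\cup F,\mathbf u)$, summing over linked shapes with no edge inside $T$. Neither linkedness nor $a(s)$ depends on the edges inside $T$. Hence, apart from the factor $1/t!$, these values of $\mathbf u$ and $\Gamma_0$ contribute
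$$\sum_{F,E,E'}\theta^{|E|+|E'|}\lambda^{|E\cap E'|}z(F\sqcup E)z(F\sqcup E')=\Big(\sum_F\theta^{|F|}z(F)\Big)^2 .$$
The equality holds one pair at a time, since $1+\theta^2\lambda=\theta^2$. We conclude that
$$L_{\omega_0}(f^2)\ge-n^{-1/7}N_0^2-n^{-12d}\|f\|^2. \tag{4}$$

Now let $j\ge1$. The terms of (3) in which $s=s'$ is strict add up to
$$Q=\sum_{s\text{ strict}}\frac1{t!}\omega_j(ss)\|\Phi_s\|^2 .$$
For every other linked pair, Lemma 2.5(iii) gives
$$\omega_j(ss')\le n^{-\beta}\sqrt{\omega_j(\hat s\hat s)\,\omega_j(\hat s'\hat s')} .$$
By Lemma 2.4(ii), the corresponding term has absolute value at most
$$d!\,n^{2\epsilon-\beta}Q+3n^{2\epsilon-1/5-j/10}N_j^2 .$$
These terms total at most $Q/2+n^{-j/10-1/6}N_j^2$. On the other hand, Lemma 2.5(i) and the last assertion of Lemma 2.4 give $Q\ge2n^{-j/10-1/50}N_{j-1}^2$. Thus
$$L_{\omega_j}(f^2)\ge n^{-j/10-1/50}N_{j-1}^2-n^{-j/10-1/7}N_j^2. \tag{5}$$

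Add (4) and (5) over all $j$. Since $1/7>1/10+1/50$, the error in $N_{j-1}^2$ is absorbed at stage $j$. Also $N_J\le n^{2\epsilon}\|f\|$ by Lemma 2.4(i). It follows that $L_\omega(f^2)\ge-2n^{-12d}\|f\|^2$.

Finally, let $f$ be as in (ii), so that $\|f\|^2\le n^{3d}$. Lemmas 2.3 and 2.4(i) give
$$|L_\omega(f_{=i}f_{=j})|\le n^{2d+1}e^{-\eta(i+j)/2}.$$
The pairs with $\max(i,j)>D$ therefore contribute at most $n^{-8d}$. The part of $f$ of edge degree at most $D$ contributes at least $-2n^{-9d}$. This proves (ii). $\Box$

### 2.5 The expansion and its estimates

**Proof of Lemma 2.3.** Since $\chi_e^2=1+\lambda\theta\chi_e$,
$$\chi_H\chi_{H'}=\sum_{\Gamma\subset H\cap H'}(\lambda\theta)^{|(H\cap H')\setminus\Gamma|}\chi_{(H\cup H')\setminus\Gamma}.$$
Put $\sigma=H\setminus\Gamma$, $\sigma'=H'\setminus\Gamma$, $V=V(\sigma)\cup I$ and $V'=V(\sigma')\cup I'$. Then
$$L_\omega(ff')=\sum_{\Gamma,\sigma,I,\sigma',I'}f(\Gamma\sqcup\sigma,I)\,f'(\Gamma\sqcup\sigma',I')\,\theta^{|\sigma|+|\sigma'|}p^{|V|+|V'|}\,k(V\cap V').$$
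Here, for $U\subset V\cap V'$, we glue disjoint copies of $(\sigma,I)$ and $(\sigma',I')$ along $U$ only. If the result is $\alpha_U$ and $e_U$ edges are merged, then $k(U)=p^{-|U|}\lambda^{e_U}\omega(\alpha_U)$.

By Möbius inversion,
$$k(V\cap V')=\sum_{U\subset V\cap V'}p^{-|U|}\sum_{U'\subset U}(-p)^{|U\setminus U'|}\lambda^{e_{U'}}\omega(\alpha_{U'}).$$
Order $U$ in all $t!$ ways, where $t=|U|$. Group the terms according to the shapes $s,s'$ formed by $(\sigma,I)$ and $(\sigma',I')$ with these terminals. The term $U'=U$ gives $\lambda^{e(s,s')}\omega(ss')$. All terms vanish unless $s,s'\in\mathcal S(h,\tau)$, and then the other terms total at most $((1+p)^t-1)\mu\le2tp\mu$ in absolute value. $\Box$

Lemma 2.4 rests on the following estimate.

**Lemma 2.6** *Given $h$ and a small $\delta>0$, the following holds for all sufficiently small $\gamma$. Let $R$ be a graph of treewidth at most $h$ with $v\le\gamma\log n$ vertices. Let $X,Y$ be two sequences of distinct vertices of $R$, with $|Y|=t$ and $|X\cup Y|=b$. Assume that no vertex outside $X$ is isolated, and let $\mathcal A$ be the group of automorphisms fixing $X\cup Y$ pointwise. For a function $F(H,\mathbf x)$ supported on $|H|\le j$, where $j\ge1$, put*
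$$\mathcal RF(\Gamma,\mathbf u)=\frac1{|\mathcal A|}\sum_{\phi:\ \phi(Y)=\mathbf u}F(\Gamma\sqcup\phi(E(R)),\phi(X)),$$
*where $\phi$ is injective. Then $\|\mathcal RF\|\le2n^{(v-t)/2+\delta(b+1)}e^{\delta j/\log n}\|F\|$.*

**Proof.** Split the sum according to the set $Z$ of vertices outside $X\cup Y$ that are mapped into $V(\Gamma)$. Let $\mathcal R_Z$ be the resulting operator, and put $z=|Z|$. Each entry of $\mathcal R_ZF$ has at most $n^{v-t-z}(2j)^z$ terms.

We next count how often a given value $F(H,\mathbf x)$ occurs among all entries. There are at most $(2j)^{b+z}$ choices for $\phi$ on $X\cup Y\cup Z$. Each component of $R-(X\cup Y\cup Z)$ must then be mapped onto a component of $H-\phi(X\cup Y\cup Z)$, with the same attachments. Classify these components up to isomorphisms preserving the attachments. Suppose that type $i$ has $v_i$ vertices, and occurs $a_i$ times in $R$ and $m_i$ times in $H$. Then $\sum_im_i\le j$.

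There are at most $|\mathcal A_Z|\prod_i\binom{m_i}{a_i}$ ways to extend $\phi$, where $\mathcal A_Z$ is the pointwise stabilizer of $Z$ in $\mathcal A$. Since $|\mathcal A|\ge|\mathcal A_Z|\ge\prod_ia_i!$, the Cauchy–Schwarz inequality gives
$$\|\mathcal R_Z\|^2\le n^{v-t-z}(2j)^{b+2z}\prod_i\frac{m_i^{a_i}}{a_i!^2}.$$

Put $\kappa=\delta/\log n$ and $\rho=\delta^2/(K2^{b+z+1})$. At most $(K2^{b+z})^k$ types have $k$ vertices, so $\sum_i\rho^{v_i}\le\delta^2$. Using $x^a/a!\le e^x$ twice, we get
$$\prod_i\frac{m_i^{a_i}}{a_i!^2}\le e^{\kappa j}\prod_i\frac{\kappa^{-a_i}}{a_i!}\le e^{\kappa j}\rho^{-v}\exp\Big(\sum_i\rho^{v_i}/\kappa\Big)\le e^{\kappa j}n^{\delta(2+b+z)},$$
provided $\gamma$ is small. Similarly,
$$(2j)^{b+2z}\le e^{\kappa j}\big(2(b+2z)/\kappa\big)^{b+2z}\le e^{\kappa j}n^{\delta(b+z)}.$$
Thus $\|\mathcal R_Z\|\le n^{(v-t)/2+\delta(b+1)}e^{\kappa j}\,n^{-z(1/2-\delta)}$. The last factor sums to at most 2 over all $Z$. $\Box$

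**Proof of Lemma 2.4.** Choose $\delta$ small in terms of $\epsilon$ and $d$. Part (i) is Lemma 2.6 with $R=s$, $X=I$ in some order, and $Y=T$. Here we use $p^{v-t/2}n^{(v-t)/2}=p^{t/2}c^{v-t}$.

For (ii), let $(A,B)$ be the separation defining $\hat s$. Put $\ell=\ell(s)$, and let $R$ be the graph induced on $B$. An injection of $s$ consists of injections of $\hat s$ and $R$ that agree on $\hat T$ and have no other coincidence. Remove this last condition by inclusion–exclusion. We obtain a signed term for each set $P\subset A\setminus B$ and each injection $\pi:P\to B\setminus A$ prescribing coincidences.

Let $\hat s_P$ be $\hat s$ with the vertices of $P$ added to its terminals. Let $\mathcal R$ be the operator of Lemma 2.6 for $X=(\hat T,\pi(P))$ and $Y=T$. The term belonging to $(P,\pi)$ is
$$\pm\,p^{|B|-t}\,p^{(t-\ell+|P|)/2}\,\theta^{|E(R)|}\,\frac{|\mathrm{Aut}\,\hat s_P|\,|\mathcal A|}{|\mathrm{Aut}\,s|}\ \mathcal R\Phi_{\hat s_P}f .$$
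The fraction is at most 1, since automorphisms of the two sides combine to give automorphisms of $s$. Moreover $b\le2d+(t-\ell)+|P|$ and $j\le D$. By Lemma 2.6, the norm of this term is at most
$$n^{\epsilon-(t-\ell+|P|)(1/4-\delta)}\,\|\Phi_{\hat s_P}f\|.$$
At most $\tau^{2k}$ pairs $(P,\pi)$ have $|P|=k$. Summing over them proves the inequality in (ii). Applying it to a shape that attains $N$ gives the last assertion. $\Box$

### 2.6 The doubling game

**Proof of Lemma 2.5.** Consider the following game, whose positions are rooted graphs without root edges. At a position $\alpha$, the player may choose shapes $s,s'$ as in (iii). A fair coin then selects the next position from the two *options* $\hat s\hat s$ and $\hat s'\hat s'$.

Let $\mathcal F$ consist of all positions reachable from the graphs in (i). Let $\Psi(\alpha)$ be the supremum, over all strategies, of the expected number of moves starting from $\alpha$. Then (i) and (iii) hold. We have to prove (ii) and bound $\Psi$. In this proof, "bounded" means bounded in terms of $d$ alone.

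We maintain a partition of the edges of each position into nonempty *parts*. Initially the parts are the two halves of $ss$. In a move, each root edge of $ss'$ becomes a new part. A part $X$ then leaves in $\hat s\hat s$ the part $\hat X=X\cap E(\hat s)$, if this is nonempty, together with its mirror image. The other option is treated likewise. A *joint* is a vertex that is a root or lies on at least two parts. Let $\partial X$ be the set of joints on $X$.

Given a move, fix $t$ disjoint paths from $I$ to $I'$ in $ss'$, which we call *tracks*. Each track meets $\hat T$ exactly once and $\hat T'$ exactly once. Map $\partial\hat X$ to $\partial X$ as follows. An old joint is mapped to itself. A vertex of $\hat T$ that was not a joint is mapped to the next joint on its track. This map is injective, so
$$|\partial\hat X|\le|\partial X|. \tag{6}$$
In particular, every part has at most $2d$ joints.

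*The number of parts.* Let $Z$ be a set of non-roots, and let $b$ be the number of its neighbors outside $Z$. We show by induction on the number of moves that at most $F(b)$ parts touch $Z$, where $F(0)=2$ and $F(b)=2F(b-1)+db$. Initially this is clear.

In $\hat s\hat s$, let $Z_0=Z\cap\hat T$, and let $Z_1,Z_2$ be the remaining portions of $Z$ in the two halves. If $Z=Z_1$ or $Z=Z_2$, the bound is inherited. Otherwise let $W_2$ be the set of outside neighbors of $Z$ in the second half, excluding $\hat T$. The set $(\hat T\setminus Z_0)\cup W_2$ cuts off the nonempty set $Z_0\cup Z_2$ from the roots of that half. By strictness, $|W_2|>|Z_0|$. Hence $Z_1$ has fewer than $b$ outside neighbors, and by symmetry so does $Z_2$. At most $db$ further edges touch $Z_0$. This completes the induction.

Taking all the non-roots as $Z$, we find that there are at most $F(2d)$ parts. Each is a single edge or a subgraph of the initial shape, and the number of joints is bounded. Every component of a strict shape contains a root. This proves (ii).

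*The length of the game.* We give a rule for selecting options under which every play has bounded length, say at most $m$. From any position, the coin follows this rule for $m$ moves with probability at least $2^{-m}$. Hence $\Psi\le(m+1)2^m$.

The rule examines five quantities in order, and selects an option that improves the first one that can be improved. We show that if one of the first four cannot be improved, then it is the same in both options as in $\alpha$.

**1. The number of roots**, to be decreased. The options have $2|I|-|I\cap\hat T|$ and $2|I'|-|I'\cap\hat T'|$ roots, and $I\cap I'\subset\hat T\cap\hat T'$. Their average is thus at most $|I\cup I'|$. If neither option improves, then $I\cap\hat T=I'\cap\hat T'=I\cap I'$. All other roots then lie in $V(\hat s)\setminus\hat T$ or in $V(\hat s')\setminus\hat T'$. In particular $ss'$ has no root edges, so $ss'=\alpha$.

**2. The cost** $\sum_X3^{|\partial X|}$, to be decreased. Suppose that equality holds in (6) for a part $X$ meeting $\hat s$. Replace the non-joints of $X$ in $\hat T$ by their images. The resulting $t$ vertices separate $V(\hat s)\cup V(X)$ from the rest of $\alpha$, and give a separation of order $t$ between $I$ and $I'$. Uncross it with the separation defined by $\hat s'$. By the strictness of $\hat s'$, the part $X$ meets $V(\hat s')$ only in $\hat T'$, and so it has no edge in $\hat s'$.

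Thus a part with edges in both $\hat s$ and $\hat s'$ loses a joint on both sides. Since $2\cdot3^{b-1}<3^b$, the average cost of the options is at most that of $\alpha$. If neither option improves, then every part has edges in exactly one of $\hat s,\hat s'$, and keeps its number of joints there. Call it *left* or *right* accordingly.

In this case, each track has exactly one joint between $\hat T$ and $\hat T'$, inclusive. If it had none, a single part would be both left and right. If it had two consecutive ones, the part joining them would violate equality in (6) or in its analogue for $\hat s'$.

Let $T^*$ be the set of these $t$ joints. It divides the hypergraph of joints and parts into a left half and a right half. The hypergraph of each option consists of two copies of one half, with $\hat T$ or $\hat T'$ in place of $T^*$. If a joint $u^*\in T^*$ differs from the vertex $u\in\hat T$ on its track, then $u^*$ is not a root and lies on just one left part, namely the part containing $u$.

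**3. The number $\pi_0$**, to be increased. Fix a set of labels larger than the bound on the number of joints. Give each labeling of the joints, injective or not, a monomial. It has one variable for each root, indexed by its label, and one for each part, indexed by the multiset of labels of its joints. Let $\pi_0$ be the expected sum of these monomials when the variables are independent and uniform in $[1,2]$.

Fix the labels $\mathbf x$ on $T^*$, and sum over the labelings of each half, omitting the root variables of $T^*$. This gives polynomials $P(\mathbf x)$ and $P'(\mathbf x)$. Summing over $\mathbf x$ with those root variables and taking expectations defines an inner product. The value of $\pi_0$ is $\langle P,P'\rangle$ at $\alpha$, and it is $\langle P,P\rangle$ and $\langle P',P'\rangle$ at the options.

If neither option improves, then $P=P'$. Comparing the monomials that use the largest number of labels gives an isomorphism between the two halves that fixes $T^*$. Write $\bar X$ for the right part corresponding to a left part $X$. We may now identify the hypergraphs of $\alpha$ and of both options.

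**4. The number of yielding pairs**, to be decreased. Say that $X$ *yields* to another part $Z$ if there is a nonempty $Y\subset X$ such that all joints on $Y$ lie in $\partial X\cap\partial Z$, and transferring $Y$ from $X$ to $Z$ does not increase the number of joints. We count ordered pairs. Let $X$ be a left part.

* If $X\ne\hat X$, then $X$ yields $X\setminus\hat X$ to $\bar X$. Indeed, each new joint $u\in\hat T$ replaces a joint $u^*$ that lies only on $X$ and $\bar X$.
* In $\hat s\hat s$, the part $\hat X$ does not yield to its mirror image. Such a transfer would give a second separation of $\hat s$ of order at most $t$.
* If $\hat X$ yields $Y$ to any other part $Z$, then $X$ yields $Y$ to the corresponding part in $\alpha$. Indeed, $Y$ avoids the vertices $u\in\hat T$ with $u\ne u^*$, which lie only on $\hat X$ and its mirror image. The joints gained or lost in the transfer lie outside $\hat T$, and so have the same incident edges in $\alpha$.

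The same holds for right parts. The average count in the options is therefore at most the count in $\alpha$, and it is smaller if any part loses an edge. If neither option improves, then no part loses an edge, and $s$ and $s'$ are both strict.

**5. The number $\pi_1$**, to be increased. It is defined like $\pi_0$, except that the variable of a part is indexed by the isomorphism class of that part with its labeled joints. If neither option improved, the argument in step 3 would show that $s$ and $s'$ are the same strict shape. Such a move is not allowed.

Every move therefore improves the five quantities lexicographically. The first four take a bounded number of values, so they change a bounded number of times. Between two such changes, each part is a copy of one that was present after the first change. Hence $\pi_1$ takes a bounded number of values in that interval. The length of the play is thus bounded. This completes the proof of Lemma 2.5, and with it the proofs of both theorems. $\Box$

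## 3 Concluding remarks

We have shown that $\sqrt n$ is, up to a constant factor, the threshold for sum-of-squares certificates of polynomial size. Our constant $c$ decreases very rapidly with $d$, since it depends on the length of the game in subsection 2.6. The upper bound from [7] is $2^{-\Omega(d)}\sqrt n$, and it seems plausible that the true value is $2^{-\Theta(d)}\sqrt n$. This would show that an exponent of order $\log(1/c)$, as in the algorithm of [1], cannot be improved within this proof system.

Theorem 1.2 counts monomials in the variables $x_i$. We have not treated certificates in which a product of many factors $1-x_i$ counts as a single term. For general polynomial time verifiers, the question of Saks remains open.
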